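\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Count-Based Intrinsic Motivation Gives Policy Gradient\\ $\sqrt T$ Regret Without Resets or Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic motivation (IM) is meant to make a simple learner explore well without spoiling what it learns. Potential-based conversions of IM secure the second of these goals, but give no guarantee about the first. We prove both for a softmax policy gradient agent that is never reset. With a reciprocal-count bonus, a log-barrier regularizer and replacing eligibility traces, the agent has regret $\tilde O(\kappa\,\mathrm{poly}(S,A)\sqrt T)$ in every weakly communicating Markov decision process with $S$ states and $A$ actions whose optimal bias has span at most $\kappa-1$. It uses no model, critic or preconditioner, and the bound contains no mixing time, hitting time or distribution mismatch coefficient. The dependence on $T$ is optimal up to logarithms. The proof shows that the bonus removes every bad stationary point at every horizon, and that replacing traces give the variance reduction of the ideal shaping potential without learning it.
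\end{abstract}

\section{Introduction}

A common recipe for sparse-reward reinforcement learning (RL) is to run a policy gradient method on the task reward plus a novelty bonus. The bonus can be ``hacked'': the agent may come to prefer novelty to the task. Forbes et al.~\cite{pbim} prevent this with Potential-Based Intrinsic Motivation (PBIM), which takes back the accumulated bonus at the end of each episode. They prove that the optimal policies are unchanged, and observe faster training in some experiments.

Preserving the optimal policies does not ensure that the agent finds one. What a user of IM wants is a guarantee that the shaped learner quickly earns nearly optimal \emph{extrinsic} reward. This is hardest to provide over long horizons and without resets. There, Monte Carlo returns are noisy, a bonus can be farmed indefinitely, and a poor policy can trap the agent for exponentially long. To our knowledge, existing $\sqrt T$ regret bounds for policy gradient in this setting all assume that every policy is ergodic or unichain, and depend on mixing or hitting times that can be exponential in the number of states. We remove these assumptions. Our contributions are:

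1. \textbf{An intrinsic objective with no bad stationary points at any horizon.} Every approximate stationary point loses $O(\kappa S)$ extrinsic reward per episode, however long the episode is (Theorem~\ref{thm:landscape}).

2. \textbf{A critic-free policy gradient agent with $\tilde O(\sqrt T)$ regret in every weakly communicating environment}, learning from one unbroken trajectory, with all factors polynomial. The guarantee also covers each policy that the agent executes (Theorem~\ref{thm:main}).

3. \textbf{A demonstration that the bonus cannot be repaid or dropped.} Repaying it restores bad approximate stationary points, and dropping it makes regret linear for exponentially long (Proposition~\ref{prop:lock}).

\section{Related Work}

We first review reward shaping, fixing our notation on the way. We then turn to exploration in policy gradient methods and to learning without resets.

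\subsection{Potential-Based Reward Shaping}

A Markov decision process (MDP) has $S$ states and $A\ge2$ actions. Taking action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r(s,a)$ and a next state drawn from $P(\cdot|s,a)$. Both $r$ and $P$ are unknown. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

Ng et al.~\cite{ng} showed that adding $\gamma\Phi(s')-\Phi(s)$ to the reward preserves the optimal policies under discount $\gamma$. PBIM~\cite{pbim} and Generalized Reward Matching~\cite{grm} extend this to history-dependent bonuses by making the intrinsic return independent of the policy. ADOPS~\cite{adops} relaxes that requirement with the help of critics. These results give no learning rate. Bolland et al.~\cite{bolland} point out that a term which leaves the objective unchanged cannot repair its landscape. They ask instead for an objective that is easy to optimize and whose maximizer is nearly optimal. Theorem~\ref{thm:landscape} is a guarantee of that kind.

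\subsection{Intrinsic Motivation and Policy Gradient}

Softmax policy gradient can take exponential time~\cite{li}. Agarwal et al.~\cite{agarwal} show that a log-barrier on action probabilities makes stationary points nearly optimal, up to a distribution mismatch coefficient. The first step of Theorem~\ref{thm:landscape} is theirs. PC-PG~\cite{pcpg} removes the coefficient using bonuses, critics, natural gradients and restarts from a policy cover. The idea that a reciprocal-occupancy bonus can cancel local optimization error is from Luo et al.~\cite{luo}. Concave functions of occupancy have served as exploration objectives in~\cite{hazan}, and in logarithmic form in~\cite{lyc}. The experiments in~\cite{pbim} use a bonus $\alpha/n(s)$ with counts kept within one episode. Ours has nearly the same form, with counts pooled over a batch.

\subsection{Learning Without Resets}

We make the following assumption.

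\begin{assumption}\label{ass}
There are a number $\rho^*$, a known number $\kappa\ge1$, and a function $h$ with values in $[0,\kappa-1]$, such that $\rho^*+h(s)=\max_a\{r(s,a)+Ph(s,a)\}$ for every $s$.
\end{assumption}

Every weakly communicating MDP has such a solution for some finite $\kappa$, and $\rho^*\in[0,1]$ is its optimal average reward~\cite{puterman}. The assumption does not require any policy to mix. We define
\[
\Delta(s,a)=\rho^*+h(s)-r(s,a)-Ph(s,a)\in[0,\kappa],\qquad
\mathrm{Reg}(T)=\E\sum_{t=0}^{T-1}(\rho^*-r_t).
\]

Regret of order $\sqrt T$ is unavoidable~\cite{jaksch}. It is attained, up to logarithms, by optimistic model-based methods~\cite{jaksch,regal} and value-based methods~\cite{zhangxie}. For policy optimization, regret bounds are known in ergodic MDPs~\cite{wei,bai} and, with a critic, in unichain MDPs~\cite{ganesh}. Recent sharp sample bounds for policy mirror descent also depend on a mixing time~\cite{arda}. Lee and Ryu~\cite{leeryu} analyze policy gradient in multichain MDPs. The closest result to ours is that of Lee et al.~\cite{lra}, whose policy-based method needs $\tilde O(\varepsilon^{-4})$ samples from one trajectory of a weakly communicating MDP. Our agent's average regret falls below $\varepsilon$ after $\tilde O(\varepsilon^{-2})$ steps.

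Several of our tools are classical. Replacing traces are due to Singh and Sutton~\cite{singh}. Likelihood-ratio gradients~\cite{williams} truncated at returns to one fixed state appear in~\cite{marbach}. Lemma~\ref{lem:sens} is a version of the entrywise perturbation bound of O'Cinneide~\cite{ocinneide}. Approximating average reward by a long discounted horizon is standard~\cite{wei}, and our slow lengthening of that horizon imitates path following in interior-point methods.

\section{Main Results}

In Section~\ref{sec:objective} we construct the intrinsic objective and study its landscape. In Section~\ref{sec:rule} we convert it into a learning rule for an agent that cannot be reset.

\subsection{An Intrinsic Objective Without Bad Stationary Points}\label{sec:objective}

The agent divides its life into \emph{episodes} by itself. After each transition, it declares the episode over with probability $1/N$, where $N\ge2$. The next episode begins wherever the agent stands.

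Fix a starting state $x$ and a policy $\pi(a|s)\propto e^{\theta(s,a)}$. Let $\gamma=1-1/N$, let $u(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s)$ be the expected number of visits to $s$ in an episode, and let $u(s,a)=u(s)\pi(a|s)$. Then $\sum_su(s)=N$, and the expected extrinsic return is $V=\sum_{s,a}u(s,a)r(s,a)$. Since $\sum_su(s)h(s)=h(x)+\gamma\sum_{s,a}u(s,a)Ph(s,a)$, the normalized loss of an episode satisfies
\begin{equation}\label{eq:R}
R:=\frac{N\rho^*-V+h(x)}{\kappa}
=\frac1\kappa\sum_{s,a}u(s,a)\Big(\Delta(s,a)+\frac{Ph(s,a)}N\Big).
\end{equation}
Every term on the right is nonnegative. Our objective is
\begin{equation}\label{eq:G}
G(\theta,N)=-R+2\sum_s\log\big(1+u(s)\big)+\frac1A\sum_{s,a}\log\big(A\pi(a|s)\big).
\end{equation}
The second term rewards novelty. The third is the usual log-barrier, which is nonpositive by Jensen's inequality.

Differentiating the novelty term produces the intrinsic reward
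\[
b(s)=\frac{2\kappa}{1+u(s)},\qquad\text{which satisfies}\qquad \sum_su(s)b(s)\le2\kappa S .
\]
Let $V_b$ be the discounted value function of $\pi$ for the reward $r+b$, and let $D(s,a)=r(s,a)+b(s)+\gamma PV_b(s,a)-V_b(s)$ be its advantage. By the softmax policy gradient formula~\cite{agarwal}, the gradient $g=\nabla_\theta G$ is
\begin{equation}\label{eq:grad}
g(s,a)=q(s,a)+\frac1A-\pi(a|s),\qquad q(s,a)=\frac{u(s,a)D(s,a)}\kappa .
\end{equation}
A small gradient says little about a rarely visited state. The bonus is large at exactly those states, which leads to our first theorem.

\begin{thm}[Stationary Points Are Nearly Optimal]\label{thm:landscape}
Under Assumption~\ref{ass}, if $\|g\|_\infty\le1/(2A)$, then $R\le2S+1$. Moreover, $A\pi(a|s)\ge1/(8N^2)$ for all $s,a$.
\end{thm}

\begin{proof}
Equation~\eqref{eq:grad} gives
\begin{equation}\label{eq:stat}
\frac1{2A}\le\pi(a|s)\Big(1-\frac{u(s)D(s,a)}\kappa\Big).
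\end{equation}
Since $0\le r+b\le3\kappa$, we have $|D|\le3\kappa N$. The bracket is thus at most $1+3N^2\le4N^2$, which proves the second claim.

Put $W=V_b-h$. We claim that, for every $s$,
\begin{equation}\label{eq:W}
W(s)\ge\rho^*-\kappa/N+\gamma\min_{s'}W(s').
\end{equation}
By the definitions of $D$ and $\Delta$, for every action $a$,
\begin{equation}\label{eq:Wid}
W(s)=\rho^*-\frac{Ph(s,a)}N+\gamma PW(s,a)+\big[b(s)-\Delta(s,a)-D(s,a)\big].
\end{equation}
If $u(s)\ge1$, choose $a$ with $\Delta(s,a)=0$. Equation~\eqref{eq:stat} gives $D(s,a)\le\kappa/u(s)\le b(s)$, so the square bracket is nonnegative. If $u(s)<1$, average \eqref{eq:Wid} over $a\sim\pi(\cdot|s)$. The advantage averages to zero and $b(s)\ge\kappa\ge\Delta(s,a)$, so the averaged bracket is nonnegative. This proves \eqref{eq:W}.

Minimizing \eqref{eq:W} over $s$ gives $\min W\ge N\rho^*-\kappa$. Hence
\[
V=V_b(x)-\sum_su(s)b(s)\ge h(x)+N\rho^*-\kappa-2\kappa S.\qedhere
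\]
\end{proof}

To ascend $G$, we need to know how fast it can change. The usual smoothness bounds grow polynomially with $N$, which would cost us the $\sqrt T$ rate. Relative changes in $u$, however, do not depend on $N$.

\begin{lemma}\label{lem:sens}
Consider two Markov chains on $S$ states with the same start, each of which terminates with positive probability at every state. Suppose that their corresponding transition and termination probabilities agree within a factor $e^{\epsilon}$. Then their expected visit counts agree within a factor $e^{2S\epsilon}$.
\end{lemma}

\begin{proof}
Change the outgoing probabilities of one state $y$ at a time. Write $u(s)=u_0+p\,c/d$, where $u_0$ is the expected number of visits to $s$ strictly before the first visit to $y$, and $p$ is the probability of visiting $y$. Here $c$ is the expected number of visits to $s$ in one excursion from $y$, and $d$ is the probability that this excursion ends in termination. The quantities $u_0$ and $p$ do not depend on the outgoing probabilities of $y$. The quantities $c$ and $d$ are linear in them, termination included, with nonnegative coefficients. Each of the $S$ changes therefore alters $u(s)$ by a factor of at most $e^{2\epsilon}$.
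\end{proof}

A change in $\theta$ of sup-norm $\eta$ alters each $\pi(a|s)$ by a factor of at most $e^{2\eta}$, and so each $u(s)$ by a factor of at most $e^{4S\eta}$. Letting $\eta\to0$,
\begin{equation}\label{eq:du}
\|\nabla u(s)\|_1\le4S\,u(s),\qquad\|\nabla u(s,a)\|_1\le6S\,u(s,a).
\end{equation}
Replacing $N\ge2$ by $e^\zeta N$, with $\zeta>0$, alters $1/N$ and $\gamma$ by factors of at most $e^\zeta$, and increases $\gamma$. The new visit counts and loss therefore satisfy
\begin{equation}\label{eq:dN}
u\le u'\le e^{2S\zeta}u,\qquad R'\le e^{2S\zeta}R .
\end{equation}

From now on, fix a lifetime $T\ge2$ and put $\iota=4\log(4SAT)$.

\begin{lemma}\label{lem:smooth}
If $R\le3S\iota$, then $\|q\|_1\le26S^2\iota$. If also $\|\delta\|_\infty=\eta\le1/(16S)$, then
\[
G(\theta+\delta,N)\ge G(\theta,N)+\langle g,\delta\rangle-500S^3\iota\,\eta^2 .
\]
\end{lemma}

\begin{proof}
The vector $q$ is the gradient of the first two terms of $G$. Equations~\eqref{eq:R} and~\eqref{eq:du} give $\|q\|_1\le6SR+8S^2\le26S^2\iota$.

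Let primes denote quantities at $\theta+\delta$, and omit from the next two displays the unreachable states, where $u=u'=0$. We have $|u'(s)/u(s)-1|\le8S\eta\le1/2$. Put $z_s=(u'(s)-u(s))/(1+u(s))$. The first two terms of $G$ change by
\[
\frac1\kappa\sum_{s,a}\big(u'(s,a)-u(s,a)\big)\big(r(s,a)+b(s)\big)+2\sum_s\big(\log(1+z_s)-z_s\big).
\]
The second part is at least $-2\sum_sz_s^2\ge-128S^3\eta^2$. By the performance difference identity~\cite{agarwal}, the first part equals
\[
\frac1\kappa\sum_{s,a}u'(s,a)D(s,a)=\sum_{s,a}q(s,a)\frac{u'(s)}{u(s)}\frac{\pi'(a|s)}{\pi(a|s)} .
\]
Now $\pi'(a|s)/\pi(a|s)=e^{\delta(s,a)-c_s}$ for some $|c_s|\le\eta$, and this is within $4\eta^2$ of $1+\delta(s,a)-c_s$. Since $\sum_aq(s,a)=0$, the first part differs from $\langle q,\delta\rangle$ by at most $(8S+6)\eta^2\|q\|_1\le364S^3\iota\eta^2$.

Finally, the second derivative of the barrier along $\delta$ is minus a sum of $S$ variances, each at most $\eta^2$. Its Taylor remainder is thus at least $-S\eta^2/2$. Adding the three remainders proves the lemma.
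\end{proof}

\subsection{Converting the Objective to a Learning Rule Without Resets}\label{sec:rule}

Three obstacles remain. First, the agent cannot choose $x$. We therefore let its policy depend on the state in which the current episode began. Second, optimizing $G$ from scratch at a large $N$ would be too expensive. We start from $N=2$ and lengthen the episodes slowly.

The third obstacle is variance. REINFORCE multiplies about $N$ scores by returns whose variance can be of order $N$, giving variance of order $N^2$ per episode, and we can afford only order $N$. We instead credit an action only until its state is next visited. Any undiscounted potential difference $\Phi(s_{t+1})-\Phi(s_t)$ sums to zero between two visits to the same state. Up to boundary terms, the estimator thus behaves as though the reward had been shaped by the unknown potential $h$.

The resulting method is Count-Motivated Policy Gradient (CMPG). For a sufficiently large absolute constant $C_0$, set
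\[
\beta=\frac1{1000S^3\iota},\qquad\zeta=\frac{\beta}{256S^2A^2\iota},\qquad B=C_0S^4A^3\iota^2 .
\]
For each state $x$, the agent keeps a pair $(\theta,N)$, initially $(0,2)$. An episode that begins at $x$ is run with that pair and filed under $x$. Once a \emph{batch} of $2m$ episodes has been filed under $x$, where $m=\lceil BN\rceil$, the agent does the following and discards the batch.

\begin{enumerate}
\item Let $n(s)$ count the visits to $s$ in the first $m$ episodes. Define the intrinsic reward
\[
F(s)=\frac{2\kappa m}{m+n(s)} .
\]
\item Concatenate the other $m$ episodes, and index their steps by $t$. Define the replacing trace $e_t(s,a)=\one\{a_{t'}=a\}-\pi(a|s)$, where $t'\le t$ is the latest step with $s_{t'}=s$. If there is no such step, let $e_t(s,a)=0$. Traces carry over from one of these episodes to the next.
\item Let $\bar r$ be the mean of $r_t+F(s_t)$ over these steps, and compute
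\[
\hat g(s,a)=\frac1{\kappa m}\sum_t\big(r_t+F(s_t)-\bar r\big)\,e_t(s,a)+\frac1A-\pi(a|s).
\]
\item Update $\theta\leftarrow\theta+\beta\hat g$ and $N\leftarrow e^\zeta N$.
\end{enumerate}

The Appendix proves that these batches are large enough.

\begin{lemma}\label{lem:est}
Suppose that $R\le3S\iota$, and that the batch consists of independent episodes from $x$ under $(\theta,N)$. Then $\|\hat g-g\|_2\le1/(4A)$ with probability at least $1-14SAe^{-\iota}$.
\end{lemma}

We now have what we need for the main theorem.

\begin{thm}[CMPG Has $\sqrt T$ Regret]\label{thm:main}
In every MDP satisfying Assumption~\ref{ass}, from every initial state, CMPG has
\[
\mathrm{Reg}(T)\le C\kappa S^6A^{5/2}\iota^3\sqrt T
\]
for an absolute constant $C$. Moreover, with probability at least $1-1/T$, every episode begun in the first $T$ steps uses a policy whose expected extrinsic return satisfies $V\ge N\rho^*-3\kappa S\iota$.
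\end{thm}

\begin{proof}
By the Markov property, the law of an episode filed under $x$ depends only on the current pair at $x$. We may therefore generate in advance, for each $x$, an infinite run in which every episode starts at $x$, and let the agent read its episodes from these runs.

Every pair used in the first $T$ steps has $N\le T$. Indeed, either $N=2$, or the preceding batch took at least $2Be^{-\zeta}N\ge N$ steps. Apply Lemma~\ref{lem:est} to the first $T$ batches of each run. Outside an event of probability $14S^2ATe^{-\iota}\le1/T$, each of these batches that starts with $R\le3S\iota$ has $\|\hat g-g\|_2\le1/(4A)$. Call this the good event.

\emph{The objective stays high.} We show by induction that, on the good event, every pair used in the first $T$ steps satisfies
\begin{equation}\label{eq:inv}
G\ge-2S\iota .
\end{equation}
For $N\le T$, Equation~\eqref{eq:G} gives
\begin{equation}\label{eq:RG}
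R\le-G+2S\log(1+N)\le-G+S\iota .
\end{equation}
Thus \eqref{eq:inv} implies $R\le3S\iota$, which yields the second claim of the theorem.

Initially $N=2$, so $R\le3$ by \eqref{eq:R}, and $G\ge-3$. Suppose that \eqref{eq:inv} holds before an update. Then $\|\beta\hat g\|_\infty\le28\beta S^2\iota\le1/(16S)$. By Lemma~\ref{lem:smooth}, the gradient step changes $G$ by at least
\[
\beta\langle g,\hat g\rangle-\frac\beta2\|\hat g\|_2^2
=\frac\beta2\big(\|g\|_2^2-\|\hat g-g\|_2^2\big)
\ge\frac\beta2\|g\|_2^2-\frac\beta{32A^2}.
\]
After this step, $R\le4S\iota$ by \eqref{eq:RG}. By \eqref{eq:dN}, lengthening the episodes then lowers $G$ by at most $(e^{2S\zeta}-1)4S\iota\le16S^2\iota\zeta=\beta/(16A^2)$. The whole update changes $G$ by at least
\[
\frac\beta2\|g\|_2^2-\frac{3\beta}{32A^2}.
\]
If $\|g\|_\infty>1/(2A)$, this is positive. Otherwise Theorem~\ref{thm:landscape} applies, and before the update
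\[
G\ge-(2S+1)-S\log(8N^2)\ge-S\iota .
\]
The update then loses less than $1$. In both cases \eqref{eq:inv} is preserved.

\emph{There are few episodes.} Let $K$ be the number of episodes begun in the first $T$ steps, let $K_x$ of them be filed under $x$, and let $N_i$ be the parameter of the $i$th episode. Whether episode $i$ begins in time, and the value of $N_i$, are known before it starts. So $\E\sum_{i\le K}N_i$ is the expected total length of these episodes. This is at most $2T$, since the last episode has expected remaining length at most $T$.

A batch contains at most $4BN$ episodes and raises $N$ by at least $\zeta N$. Since $e^\zeta\le2$, the $j$th episode filed under $x$ has $N\ge\zeta j/(8B)$. Consequently
\[
\sum_{i\le K}N_i\ge\frac\zeta{16B}\sum_xK_x^2\ge\frac{\zeta K^2}{16BS},
\qquad\text{and so}\qquad
\E K\le\sqrt{32BST/\zeta}.
\]

\emph{Each episode is cheap.} By the definition of $\Delta$ and telescoping of $h$,
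\[
\mathrm{Reg}(T)\le\kappa+\E\sum_{t<T}\Delta(s_t,a_t).
\]
By \eqref{eq:R}, the conditional expectation of the sum of $\Delta$ over a complete episode is at most $\kappa R$. As $\Delta\ge0$, the episodes that start with $R\le3S\iota$ contribute at most $3\kappa S\iota\,\E K$. Other episodes occur only outside the good event, and contribute at most $\kappa T\cdot(1/T)$. Hence
\[
\mathrm{Reg}(T)\le2\kappa+3\kappa S\iota\sqrt{32BST/\zeta}.
\]
Since $BS/\zeta=O(S^{10}A^5\iota^4)$, the bound follows.
\end{proof}

\section{Analytical Demonstration}

We compare the bonus with its repaid version, and with no bonus, in a standard hard exploration task. Similar chains are used in~\cite{agarwal} to exhibit vanishing gradients.

\subsection{Cyclic Combination Lock}

There are two actions and $2k$ states, numbered $0,\dots,2k-1$, and the agent starts at $0$. In a state $i<k$, one action leads to $i+1$, the other leads to $0$, and the reward is $0$. In a state $i\ge k$, both actions lead to $i+1$ modulo $2k$, and the reward is $1$. Assumption~\ref{ass} holds with $\rho^*=1/2$, $h(i)=\min(i,2k-i)/2$ and $\kappa=1+k/2$.

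PBIM, applied to our undiscounted episode returns, makes the intrinsic return of every episode zero. It therefore replaces $G$ by the objective $G_0$ that lacks the novelty term.

\begin{prop}\label{prop:lock}
Let $x=0$ and $2\le N\le2^k/(96k)$. The uniform policy has $\|\nabla G_0\|_\infty\le1/(2A)$, although $N\rho^*-V\ge N/2-1$. Also, CMPG with $F$ set to zero has $\mathrm{Reg}(T)\ge T/4$ whenever $T\le2^{k-2}$.
\end{prop}

\begin{proof}
Being in a given rewarding state at a given time requires $k$ particular actions to have been correct. Under the uniform policy, this gives $V\le kN2^{-k}\le1$. The barrier has zero gradient there, so \eqref{eq:du} gives
\[
\|\nabla G_0\|_\infty\le12kV/\kappa\le24kN2^{-k}\le1/4 .
\]
With $F=0$, every estimate $\hat g$ is zero until the first reward, so the agent acts uniformly until then. A reward arrives within $T$ steps with probability at most $T2^{-k}\le1/4$. The expected total reward is thus at most $T/4$.
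\end{proof}

\subsubsection{Discussion}

With the bonus, Theorem~\ref{thm:main} bounds the regret on this task by $\tilde O(k^7\sqrt T)$. The bonus does distort the objective, and this is what creates a useful gradient. The distortion is harmless because it is limited: a state's bonus shrinks as the agent visits it more, so the expected intrinsic return stays $O(\kappa S)$ while episodes grow longer. Proposition~\ref{prop:lock} concerns the expected-return objective. It does not contradict the speedups reported in~\cite{pbim}, whose learners bootstrap from value estimates.

\section{Conclusion}

We have shown that a count-based intrinsic reward lets Monte Carlo softmax policy gradient learn every weakly communicating MDP from a single trajectory, with regret of optimal order in $T$ up to logarithms. No exploratory start, mixing assumption or learned value function is needed.

The result has limits. Its dependence on $S$, $A$ and $\kappa$ is well above that of the best model-based algorithms. The agent must know $\kappa$ and $T$, and it keeps one table of logits for each starting state. Whether a single table suffices, and whether the argument extends to function approximation, remain open.

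\appendix
\section{Accuracy of the Gradient Estimate}

Here we prove Lemma~\ref{lem:est}. Throughout, $m\ge BN$, and $O(\cdot)$ hides absolute constants that do not depend on $C_0$.

\subsection{Two Standard Bounds}

Let $H=\sum_tf(s_t,a_t)$ be a sum over one episode, where $0\le f\le f_{\max}$. Then
\begin{equation}\label{eq:kac}
\E H^j\le j!\,(f_{\max}N)^{j-1}\,\E H\qquad(j\ge1).
\end{equation}
This is Khas'minskii's moment bound. To see it, bound $H^j$ by $j!$ times the sum of products over times $t_1\le\dots\le t_j$. Then sum out the last time repeatedly, using that the expected remaining sum from any step is at most $f_{\max}N$.

Next, suppose that an adapted sequence $X_1,\dots,X_m$ satisfies $\E_{i-1}|X_i|^j\le j!\,\mu c^{j-1}$ for all $j\ge2$, where $\E_{i-1}$ conditions on the past. With probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
\Big|\sum_i(X_i-\E_{i-1}X_i)\Big|\le2\sqrt{m\mu c\iota}+c\iota .
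\end{equation}
This is Bernstein's inequality~\cite[Theorem 2.10]{blm}. Its proof applies to adapted sequences, because each centered term has conditional log-moment generating function at most $\mu c\lambda^2/(1-c|\lambda|)$ for $|\lambda|<1/c$.

\subsection{The Counts}

Apply \eqref{eq:kac} and \eqref{eq:bern} to the visits to each state $s$, with $\mu=u(s)$ and $c=N$. We obtain
\[
\Big|\frac{n(s)}m-u(s)\Big|\le2\sqrt{\frac{u(s)\iota}B}+\frac\iota B\le2\big(1+u(s)\big)\sqrt{\frac\iota B}.
\]
Hence $|F(s)/b(s)-1|\le4\sqrt{\iota/B}\le1$. Condition on such an $F$, and let $q_F$ be the gradient of $(V+\sum_su(s)F(s))/\kappa$ with $F$ held fixed. By \eqref{eq:du},
\begin{equation}\label{eq:counts}
\sum_su(s)F(s)\le4\kappa S,\qquad\|q_F-q\|_1\le32S^2\sqrt{\iota/B}.
\end{equation}

\subsection{The Traces}

Let $\rho=(V+\sum_su(s)F(s))/N$ and $y_t=(r_t+F(s_t)-\rho)/\kappa$. Then $|y_t|\le3$, and the sum of $y_t$ over an episode has mean zero. By the definition of $\Delta$,
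\begin{equation}\label{eq:decomp}
y_t=f(s_t,a_t)+\frac{h(s_t)-h(s_{t+1})}\kappa+\xi_t ,
\end{equation}
where
\[
f(s,a)=\frac{F(s)-\Delta(s,a)+\rho^*-\rho}\kappa,\qquad
\xi_t=\frac{r_t+h(s_{t+1})-r(s_t,a_t)-Ph(s_t,a_t)}\kappa .
\]
Here $s_{t+1}$ denotes the state actually reached by the transition, even at the end of an episode. The $\xi_t$ are martingale differences with $|\xi_t|\le1$, and $|f|\le5$. Equations~\eqref{eq:R} and~\eqref{eq:counts} give $N|\rho-\rho^*|/\kappa\le4S+R+1$. Over one episode, therefore,
\begin{equation}\label{eq:f}
\E\sum_t|f(s_t,a_t)|\le8S+2R+1\le15S\iota .
\end{equation}
Fix $(s,a)$, write $e_t=e_t(s,a)$, and let $Y_i$ be the sum of $e_ty_t$ over the $i$th of the $m$ concatenated episodes.

\emph{Fluctuations.} By \eqref{eq:kac} and \eqref{eq:bern}, these episodes have at most $2mN$ steps in total, except with probability $2e^{-\iota}$. The trace $e_t\in[-1,1]$ is determined before $\xi_t$ is drawn. The maximal Azuma--Hoeffding inequality then gives $|\sum_te_t\xi_t|\le2\sqrt{mN\iota}$, except with a further probability $2e^{-\iota}$.

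Let $X_i$ be the sum of $e_t(y_t-\xi_t)$ over episode $i$, so that $\E_{i-1}X_i=\E_{i-1}Y_i$. The trace is constant from one visit to $s$ until the next, and the $h$ terms in \eqref{eq:decomp} cancel over each such stretch. Only the initial and final stretches of the episode remain, so
\[
|X_i|\le2+\sum_t|f(s_t,a_t)| .
\]
By \eqref{eq:kac} and \eqref{eq:f}, we can apply \eqref{eq:bern} with $\mu=17S\iota$ and $c=10N$. Combining the two bounds,
\begin{equation}\label{eq:fluct}
\frac1m\Big|\sum_i(Y_i-\E_{i-1}Y_i)\Big|=O\big(\iota\sqrt{S/B}\big).
\end{equation}

\emph{Means.} For a single episode from $x$, let $p$ be the probability of visiting $s$. Let $Z$ be the sum of $e_ty_t$ from the first visit to $s$ onward, and let $\ell$ be the trace set at the last visit. Both are zero if there is no visit. Let $v$ be the expected sum of $y_t$ over an episode started at $s$.

Subtracting a constant from every reward does not change the gradient. So $q_F(s,a)$ is the expected sum, over visits to $s$, of the score $\one\{a_t=a\}-\pi(a|s)$ times the remaining sum of $y$. Split that remaining sum at the next visit to $s$. The part before the split contributes $\E Z$. The part after it has conditional mean $v$, and is present for every visit but the last. The sum of all scores has mean zero, and so
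\[
q_F(s,a)=\E Z-v\,\E\ell .
\]
The sum of $y_t$ from the first visit onward has mean $pv$, so the sum over the steps before any visit has mean $-pv$. If $w_i$ is the trace carried into episode $i$, it follows that
\begin{equation}\label{eq:mean}
\E_{i-1}Y_i=\E Z-pvw_i=q_F(s,a)+v\,(\E\ell-pw_i).
\end{equation}

The increment $w_{i+1}-w_i$ has conditional mean $\E\ell-pw_i$. It is at most $1$ in absolute value, and is zero unless the episode visits $s$. The increments telescope, so \eqref{eq:bern} with $\mu=p$ and $c=1$ gives
\[
\Big|\sum_i(\E\ell-pw_i)\Big|\le1+\iota+2\sqrt{mp\iota}.
\]
We have $|v|\le3N$. Equations~\eqref{eq:decomp} and~\eqref{eq:f} give $p|v|\le16S\iota$. Thus $|v|\sqrt p\le\sqrt{48NS\iota}$, and the average over $i$ of the last term of \eqref{eq:mean} is $O(\iota\sqrt{S/B})$. This holds however small $p$ is. With \eqref{eq:fluct}, we conclude that
\[
\Big|\frac1m\sum_te_ty_t-q_F(s,a)\Big|=O\big(\iota\sqrt{S/B}\big).
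\]

\emph{The baseline.} The algorithm subtracts $\bar r$ in place of $\rho$. Since $|e_t|\le1$, this changes the estimate by at most $|\sum_ty_t|/m$. That sum has mean zero in each episode, and the proof of \eqref{eq:fluct} with $e_t\equiv1$ bounds the change by $O(\iota\sqrt{S/B})$.

We have used $S+3SA+3\le7SA$ concentration bounds, each failing with probability at most $2e^{-\iota}$. When all of them hold, combining the $SA$ coordinates with \eqref{eq:counts} gives
\[
\|\hat g-g\|_2=O\Big(S\iota\sqrt{A/B}+S^2\sqrt{\iota/B}\Big)=O\Big(\frac1{A\sqrt{C_0}}\Big).
\]
This is at most $1/(4A)$ for a sufficiently large $C_0$. \qed

\end{document}
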